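# Graph Clustering under Arbitrary Dependence: A Max-Flow Min-Cut Theorem for Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph clustering of variables presumes that their dependence can be summarized by weights on pairs. We show that it can, up to logarithmic factors, for every joint distribution with finite mutual informations. Call a weighted graph on $p$ variables admissible if no cut weighs more than the mutual information across it. We prove that the smallest information separating two sets of variables equals, within a factor $O(\log p)$, the largest flow between them in an admissible graph. For complementary sets the factor is $O(\sqrt{\log p})$, and this order is optimal. We also construct one admissible graph that controls all cuts at once, with a square-root loss that is unavoidable. These results lead to higher-order Cheeger inequalities for mutual information. For criteria that combine data sets or interactions of at most $r$ variables, they give clustering algorithms whose loss is polylogarithmic in $r$, where earlier general bounds were polynomial. We assume no Gaussianity, sparsity or bound on a condition number.

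## 1 Introduction

Dividing variables into nearly independent groups is a common step in the analysis of proteomic, imaging and other multivariate data. Graph-based methods assign a weight to each pair of variables and then cut the resulting graph. Banerjee, Akbani and Baladandayuthapani (2015) do this for Gaussian data. They take absolute partial correlations as weights, embed the variables through the graph Laplacian, and fit a Dirichlet process mixture to the embedded points. They leave two questions open. Which edge weights should be used in discrete and mixed models, where dependence is nonlinear? And how do the Laplacians of several data sets determine a global clustering?

Outside the Gaussian family, a natural measure of a split is the mutual information between its two sides (Narasimhan, Jojic and Bilmes, 2005). There are reasons to doubt that a graph can represent it. Strongly dependent variables can be independent in pairs. Mutual information is a symmetric submodular function of the split, and approximating such a function by the cuts of one graph can cost a factor of order $p$ (Devanur et al., 2013). Moreover, with polynomially many evaluations of a general function of this kind, its sparsest cut cannot be approximated within $o(\sqrt{p/\log p})$ (Svitkina and Fleischer, 2011).

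Earlier positive results either restrict the function or lose a polynomial factor. Chekuri et al. (2015) develop a flow theory for polymatroidal networks. Chen, Orecchia and Tani (2023), the work closest to ours, obtain graph certificates and an $O(\sqrt{\log p})$ approximation for the subclass of polymatroidal cut functions. They suggest that this subclass contains most functions amenable to metric relaxations.

For a sum of general symmetric submodular terms, each on at most $r$ variables, replacing every term by a graph gives an $O(r\sqrt{\log p})$ approximation. Li and Milenkovic (2018) obtain a Cheeger-type guarantee with a factor $\sqrt r$. The bounds of Yoshida (2019) either have an additive error or involve the logarithm of a number of extreme points that can reach $r!$. Yoshida also asks for versions with more than two clusters.

In this article we show that every symmetric submodular function has a flow theory, at a logarithmic price. Our results are the following.

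1. A max-flow min-cut theorem holds with loss $O(\log p)$. For a prescribed bipartition the loss is $\Theta(\sqrt{\log p})$ in the worst case (Theorem 3.1 and Proposition 6.1).
2. A single graph bounds the information across every cut from both sides (Theorem 3.2).
3. A $K$-way Cheeger inequality holds with a constant that depends only on $K$ (Theorem 4.1).
4. For sums of terms on at most $r$ variables, one computable Laplacian describes the best $K$ clusters for every $K$. The best bipartition can be approximated within $O(\log r\sqrt{\log p})$ (Theorem 4.2).

The proofs rest on the fact that the Hessian of a smoothed Lovász extension is a graph Laplacian. The main new step bounds this Hessian on average under a Poisson perturbation built from cuts.

The paper is organized as follows. Section 2 sets up the problem. Section 3 constructs the edge weights, and Section 4 uses them for clustering. Section 5 treats estimation from data, Section 6 gives lower bounds, and Section 7 discusses what remains open. Proofs are in the Appendix.

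## 2 The clustering problem and preliminaries

Let $X_1,\dots,X_p$, $p\ge2$, be random elements of any type, and let $V=\{1,\dots,p\}$. Suppose that
$$f(S)=I(X_S;X_{V\setminus S})$$
is finite for all $S\subseteq V$. Then $f$ is nonnegative and satisfies
$$f(\emptyset)=0,\qquad f(S)=f(V\setminus S),\qquad f(S\cap T)+f(S\cup T)\le f(S)+f(T);$$
see Fujishige (1978). A function with these properties is called a *connectivity function*. We use nothing else about $f$, so conditional mutual information is covered as well. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

To combine several sources, consider *panels* $V_1,\dots,V_J\subseteq V$ with $2\le|V_e|\le r$, each with a connectivity function $f_e$. Put
$$F(S)=\sum_{e=1}^J f_e(S\cap V_e). \tag{2.1}$$
A panel may be the set of variables recorded in one data set. It may also be a clique of a graphical model, with $f_e$ the information conditional on all other variables. For a Gaussian pair with partial correlation $\varrho$, this information is $-\frac12\log(1-\varrho^2)$. The case $J=1$, $r=p$ is a single unrestricted distribution.

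Fix positive vertex weights $\mu_i\ge F(\{i\})$. The *conductance* of a nonempty set is $\phi(S)=F(S)/\mu(S)$, and it is at most 1. The goal is to find $K$ disjoint nonempty clusters that nearly attain
$$\rho_K=\min_{S_1,\dots,S_K}\ \max_{k}\ \phi(S_k).$$

### 2.1 Admissible graphs and their Laplacians

Write $\delta_A(i,j)=1$ if $A$ contains exactly one of $i,j$, and $\delta_A(i,j)=0$ otherwise. For a nonnegative weighted adjacency matrix $W=(w_{ij})$ and an array $d$ indexed by pairs, let
$$\langle W,d\rangle=\sum_{i<j}w_{ij}d_{ij},\qquad \operatorname{cut}_W(A)=\langle W,\delta_A\rangle .$$
We call $W$ *admissible* for $f$ if $\operatorname{cut}_W(A)\le f(A)$ for all $A$. An admissible graph never reports more dependence than is present. For $d\ge0$, linear programming duality gives
$$\Phi_f(d):=\max_{W\text{ admissible}}\langle W,d\rangle=\min\Big\{\sum_Ac_Af(A):\ c\ge0,\ \sum_Ac_A\delta_A\ge d\Big\}. \tag{2.2}$$
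Some minimizer has at most $\binom p2$ nonzero entries.

With $D=\operatorname{diag}(\mu)$, the normalized Laplacian of $W$ is
$$L(W)=D^{-1/2}\{\operatorname{diag}(W\mathbf 1)-W\}D^{-1/2}.$$
Its eigenvalues are $0=\lambda_1(W)\le\dots\le\lambda_p(W)$.

### 2.2 The information of an embedding

For an embedding $x\in\mathbb R^p$ of the variables on a line, define
$$\hat f(x)=\int_{\mathbb R}f(\{i:x_i>t\})\,dt .$$
This is the Lovász extension of $f$. It is convex (Lovász, 1983), and hence a seminorm, since $f$ is symmetric. It satisfies $\hat f(\mathbf 1_A)=f(A)$. Although $\hat f$ is not a sum over pairs, pairwise distances control it.

**Proposition 2.1.** *Let $x,z^1,\dots,z^m\in\mathbb R^p$ satisfy $(x_i-x_j)^2\le\sum_l(z^l_i-z^l_j)^2$ for all $i,j$. Then $\hat f(x)\le\sum_l\hat f(z^l)$. In particular, every Boolean combination $S$ of sets $A_1,\dots,A_m$ satisfies*
$$f(S)\le f(A_1)+\dots+f(A_m). \tag{2.3}$$

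Thus any consensus rule that labels each variable from its labels in $m$ bipartitions cuts at most the sum of their informations. The proof is the Gaussian interpolation behind the Sudakov–Fernique inequality and the supermodular order (Müller and Scarsini, 2000; Chatterjee, 2005).

## 3 Construction of edge weights

Our main result says that admissible graphs recover the information of any embedding.

**Theorem 3.1.** *Let $f$ be a connectivity function on $p$ variables.*

*(a) For every $x\in\mathbb R^p$ there is an admissible $W$ with*
$$\sum_{i<j}w_{ij}|x_i-x_j|\ \ge\ \frac{\hat f(x)}{92\log p}.$$

*(b) Let $S,T$ be disjoint and nonempty, and let $\kappa=\min\{f(A):S\subseteq A\subseteq V\setminus T\}$. No admissible graph carries a flow larger than $\kappa$ from $S$ to $T$. Some admissible graph carries a flow of $\kappa/(92\log p)$.*

*(c) For every $S$ there is an admissible $W$ with $\operatorname{cut}_W(S)\ge f(S)/(28\sqrt{\log p})$.*

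These graphs depend on the embedding or on the sets. Proposition 6.1 shows that they must, if the loss is to be a logarithmic factor. One graph nevertheless serves all cuts in the following sense.

**Theorem 3.2.** *Let $f$ be a connectivity function on $p$ variables, and put $M=\sum_if(\{i\})$. There is a weighted graph $W$ such that, for all $S\subseteq V$,*
$$\operatorname{cut}_W(S)\ \le\ f(S)\ \le\ \sqrt{2M\log p\cdot\operatorname{cut}_W(S)}. \tag{3.1}$$

After squaring the second inequality, (3.1) is a linear system in $W$. Any solution can be used as the adjacency matrix.

**Remark 3.3.** Banerjee et al. (2015) assess a clustering $C_1,\dots,C_K$ by the total weight $\mathcal E$ of the edges between clusters. Let $P$ be the law of $X$ and $f$ its mutual information. With the weights of Theorem 3.2,
$$\mathcal E/2\ \le\ \mathrm{KL}\Big(P\,\Big\|\,\bigotimes_kP_{C_k}\Big)\ \le\ 2\sqrt{KM\mathcal E\log p}.$$
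For the lower bound, the divergence is at least $f(S)$ for every union $S$ of clusters, and a uniformly random union has expected cut $\mathcal E/2$. For the upper bound, the chain rule bounds the divergence by $\sum_kf(C_k)$. Then apply (3.1) and the Cauchy–Schwarz inequality.

**Remark 3.4.** For the criterion (2.1), each panel can construct its graph separately. By the Cauchy–Schwarz inequality, the sum of these graphs satisfies (3.1) for $F$, with $\log r$ in place of $\log p$.

## 4 Clustering by Laplacian embeddings

### 4.1 From an embedding to clusters

Let $2\le K\le p$. Suppose that the variables are represented by vectors $v_1,\dots,v_p$ with
$$\sum_i\mu_iv_iv_i^T\preceq I,\qquad\sum_i\mu_i\|v_i\|^2=K. \tag{4.1}$$
Set $m=\lceil50\sqrt K\rceil$ and $\eta=1/(100Km)$. We form clusters as follows.

1. Draw independent standard Gaussian vectors $g_1,\dots,g_m$, and put $z_i^l=\|v_i\|\langle g_l,v_i\rangle$.
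2. Sort the variables with $v_i\ne0$ into cells by the signs of $z_i^1,\dots,z_i^m$. The *mass* of a cell is the sum of $\mu_i\|v_i\|^2$ over its members with $\min_l|z_i^l|\ge\eta\|v_i\|^2$.
3. Make each cell of mass at least $1/8$ a group. Merge the other cells greedily into groups with mass in $[1/8,1/4)$. Keep $K$ groups.
4. For each group, put $\psi_i=\min_l|z_i^l|$ on the group and $\psi_i=0$ elsewhere. Return the nonempty set $\{i:\psi_i>t\}$, $t\ge0$, of least conductance.

This follows the localization strategy of Lee, Oveis Gharan and Trevisan (2014), with the random hyperplanes of Goemans and Williamson (1995). Proposition 2.1 lets us apply it to mutual information.

**Theorem 4.1.** *Define*
$$\sigma_K=\min_{\dim E=K}\ \max_{x\in E\setminus\{0\}}\frac{\hat F(x)}{\sum_i\mu_i|x_i|},$$
*where $E$ ranges over subspaces of $\mathbb R^p$. Then $\sigma_K\le\rho_K\le CK^3\sigma_K$.*

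So $K$ nearly independent clusters exist exactly when there is a $K$-dimensional embedding with little information. The constant does not depend on $p$, $r$ or the distribution.

### 4.2 Computing the embedding

Let $\mathcal W$ be the set of sums $\sum_eW_e$, where $W_e$ is a graph on $V_e$ that is admissible for $f_e$. Following the reweighting idea of Kwok, Lau and Tung (2022), choose
$$W^{(K)}\in\arg\max_{W\in\mathcal W}\{\lambda_1(W)+\dots+\lambda_K(W)\},\qquad W^*=\sum_{K=2}^pK^{-2}W^{(K)}.$$
Each $W^{(K)}$ solves a semidefinite program of size polynomial in $p$, $J$ and $2^r$. As is customary, we suppress the numerical tolerance of such programs.

**Theorem 4.2.** *Let $F$ be as in (2.1).*

*(a) For all $2\le K\le p$,*
$$\tfrac12\lambda_K(W^*)\ \le\ \rho_K\ \le\ CK^4(\log r)^{3/2}\sqrt{\lambda_K(W^*)}.$$

*(b) In randomized time polynomial in $p$, $J$ and $2^r$, one can find $K$ disjoint nonempty clusters, each of conductance at most $CK^3(\log r)^{3/2}\sqrt{\rho_K}$.*

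*(c) In the same time one can find a bipartition whose two sides have conductance at most $C\log r\,\sqrt{\log p}\;\rho_2$.*

**Remark 4.3.** The Laplacian of $W^*$ is a sum of Laplacians, one for each panel. Part (a) therefore shows how local Laplacians determine global clusters under the criterion (2.1). If $\lambda_K(W^{(K)})<\lambda_{K+1}(W^{(K)})$, the vectors used in (b) are, up to an isometry, the usual Laplacian embedding of $W^{(K)}$ with row $i$ divided by $\sqrt{\mu_i}$.

## 5 Consistency of the estimated clusters

Suppose that every variable takes at most $q\ge2$ values, and that $f_e$ is the mutual information within panel $e$. We have $n\ge2$ independent observations from each panel. Different panels may share observations. Let $J_i\ge1$ be the number of panels containing $i$, and take $\mu_i=J_i\log q$. A tilde marks a quantity computed from the empirical distributions. For $0<\alpha<1$, put
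$$\epsilon_n=\frac3{\log q}\left\{\frac{q^r}n+\log n\sqrt{\frac{2\log(2^{r+1}J/\alpha)}n}\right\}.$$

**Corollary 5.1.** *With probability at least $1-\alpha$ over the data, the algorithms of Theorem 4.2(b) and (c), applied to $\tilde F$, meet their bounds for the true conductance with $\rho_K+\epsilon_n$ in place of $\rho_K$. On the same event, if $\rho_K=0$ and*
$$\rho_{K+1}>CK^4(\log r)^{3/2}\sqrt{\epsilon_n},$$
*then exactly $K$ eigenvalues of $L(\tilde W^*)$ are at most $2\epsilon_n$.*

Counting small Laplacian eigenvalues thus remains a valid way to choose the number of clusters. For fixed $q$ and $r$, the sample size need only grow polylogarithmically with the number of panels.

## 6 Sharpness of the bounds

**Proposition 6.1.** *(a) Let $p=2^{2k+1}$ with $k\ge1$. There are $p$ binary variables and a set $S$ such that $f(S)=M/2>0$ and every admissible $W$ satisfies*
$$\operatorname{cut}_W(S)\le\frac{2f(S)}{\sqrt{\pi k}}.$$

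*(b) For every $p$ and every integer $1\le k\le p/2$ there is a discrete distribution with the following property. For each admissible $W$, some set $S$ has $f(S)=kM/p>0$ and*
$$f(S)\ge\tfrac12\sqrt{M\operatorname{cut}_W(S)}.$$

Part (a) shows that the order $\sqrt{\log p}$ in Theorem 3.1(c) is exact. It also shows that the upper bound in (3.1) needs a factor of order at least $(\log p)^{1/4}$. Part (b) shows that the square root in (3.1) is needed at every information level from $M/p$ to $M/2$. For $k=1$ it recovers the known fact that a single graph can miss some cut by a factor $p/4$.

## 7 Summary and discussion

Pairwise edge weights suffice for clustering under arbitrary dependence, provided that they are chosen jointly to respect the information across all cuts. Such weights support flows, Laplacian embeddings and eigenvalue counts, and their losses in the dimension are only polylogarithmic.

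The results have three limitations.

- The linear programs for a panel have $2^r$ constraints, so the algorithms are efficient only for small or explicitly tabulated panels. By Svitkina and Fleischer (2011), Theorem 4.2(c) cannot hold for $r=p$ and general connectivity functions with only polynomially many evaluations.
- Two exponents remain open. The best factor in Theorem 3.1(a) and (b) lies between $\sqrt{\log p}$ and $\log p$. The best power of $\log p$ in the upper bound of (3.1) lies between $1/4$ and $1/2$. We have also not optimized the powers of $K$.
- Our treatment of several data sets concerns the criterion (2.1). It does not describe the posterior of a Bayesian consensus model.

## Appendix: Proofs and additional results

We first smooth the Lovász extension. For $\varepsilon>0$ and a standard Gaussian $G\in\mathbb R^p$, let $\varphi(y)=\mathrm E\hat f(y+\varepsilon G)$. This function is smooth and convex, with bounded first and second derivatives. It converges uniformly to $\hat f$ as $\varepsilon\to0$.

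**Lemma A.1.** *For $i\ne j$ put $H_{ij}(y)=-\partial_i\partial_j\varphi(y)$. Then $H_{ij}\ge0$, and*
$$z^T\nabla^2\varphi(y)z=\sum_{i<j}H_{ij}(y)(z_i-z_j)^2, \tag{A.1}$$
$$\int_{\mathbb R}\langle H(y+s\mathbf 1_A),\delta_A\rangle\,ds\le2f(A). \tag{A.2}$$

*Proof.* Submodularity, applied to level sets, gives $\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y')$. The function $\varphi$ inherits this inequality, so its mixed partial derivatives are nonpositive. Also $\varphi(y+t\mathbf 1)=\varphi(y)$, so the rows of its Hessian sum to zero. This proves (A.1).

By (A.1), the integrand in (A.2) is the second derivative of $s\mapsto\varphi(y+s\mathbf 1_A)$. This convex function is Lipschitz with constant $f(A)$, so its derivative increases by at most $2f(A)$. ∎

*Proof of Proposition 2.1.* Let $g_0,\dots,g_m$ be independent standard normal variables, and put $Y_t=\sqrt{1-t}\,g_0x+\sqrt t\sum_lg_lz^l$. For $0<t<1$, Gaussian integration by parts and (A.1) give
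$$\frac d{dt}\mathrm E\varphi(Y_t)=\frac12\sum_{i<j}\mathrm EH_{ij}(Y_t)\Big\{\sum_l(z_i^l-z_j^l)^2-(x_i-x_j)^2\Big\}\ge0 .$$
Let $\varepsilon\to0$. Since $\hat f$ is a seminorm,
$$\mathrm E|g_0|\,\hat f(x)\le\mathrm E\hat f\Big(\sum_lg_lz^l\Big)\le\mathrm E|g_0|\sum_l\hat f(z^l).$$
A pair separated by a Boolean combination of $A_1,\dots,A_m$ is separated by some $A_l$. Taking indicator vectors gives (2.3). ∎

The next lemma is the core of Theorem 3.1. Fix $c_A\ge0$ and write $\Phi=\sum_Ac_Af(A)$. Let $\beta\ge0$ be integrable on $\mathbb R$, and let $\Pi$ be a Poisson process of points $(A,s)$ with intensity $c_A\beta(s)\,ds$. Define
$$\xi=\sum_{(A,s)\in\Pi}s\mathbf 1_A,\qquad R_{ij}=\sum_{(A,s)\in\Pi}\frac{\delta_A(i,j)}{\beta(s)} .$$

**Lemma A.2.** *Let $x\in\mathbb R^p$ and $a,b>0$. Suppose that the event*
$$\mathcal G=\{(x_i-x_j)^2\le aR_{ij}\text{ for all }i,j\}\cap\{\hat f(\xi)\le b\Phi\}$$
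*has probability at least $1/2$. Then $\hat f(x)\le2\sqrt{2ab}\,\Phi$.*

*Proof.* For a Poisson process with intensity measure $\nu$ and a function $Q\ge0$, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that
$$\mathrm E\sum_{\zeta\in\Pi}Q(\zeta,\Pi)=\int\mathrm EQ(\zeta,\Pi\cup\{\zeta\})\,\nu(d\zeta).$$
Together with (A.2), it gives, for each $\theta\in\mathbb R$,
$$\mathrm E\langle H(\xi+\theta x),R\rangle=\sum_Ac_A\int_{\beta>0}\mathrm E\langle H(\xi+\theta x+s\mathbf 1_A),\delta_A\rangle\,ds\le2\Phi .$$

Put $u(\theta)=\varphi(\xi+\theta x)$. On $\mathcal G$, (A.1) gives $u''(\theta)\le a\langle H(\xi+\theta x),R\rangle$. Hence $\mathrm E\{u''(\theta)\mid\mathcal G\}\le4a\Phi$. For $t>0$ it follows that
$$\mathrm E\{u(t)+u(-t)-2u(0)\mid\mathcal G\}=\int_{-t}^t(t-|\theta|)\,\mathrm E\{u''(\theta)\mid\mathcal G\}\,d\theta\le4a\Phi t^2 .$$

Let $\varepsilon\to0$. On $\mathcal G$, the triangle inequality gives
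$$\hat f(\xi+tx)+\hat f(\xi-tx)-2\hat f(\xi)\ge2t\hat f(x)-2b\Phi .$$
Therefore $\hat f(x)\le(2at+b/t)\Phi$. Take $t=\sqrt{b/(2a)}$. ∎

*Proof of Theorem 3.1.* We may assume that $x$ is not constant; in (c) we take $x=\mathbf 1_S$. Let $c$ be a minimizer in (2.2) for the array $|x_i-x_j|$, with at most $p^2/2$ nonzero entries. Let $\Phi$ be its value and $d=\sum_Ac_A\delta_A$, so that $d_{ij}\ge|x_i-x_j|$. By (2.2), parts (a) and (c) amount to upper bounds on $\hat f(x)$ in terms of $\Phi$.

Put $\ell=24\log p$. A Poisson variable with mean at least $\ell$ is below $\ell/2$ with probability at most $e^{-\ell/8}=p^{-3}$. Given one such variable for each pair, the probability that any is below $\ell/2$ is at most $1/4$.

*Part (c).* Take $\beta=\ell$ on $[0,1]$ and $\beta=0$ elsewhere. For a pair separated by $S$, the variable $\ell R_{ij}$ is Poisson with mean $\ell d_{ij}\ge\ell$. So the first condition in $\mathcal G$ holds with $a=2$, with probability at least $3/4$.

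Also $\mathrm E\hat f(\xi)\le\ell\Phi/2$. By Markov's inequality, the second condition holds with $b=2\ell$, with probability at least $3/4$. Lemma A.2 gives
$$f(S)\le2\sqrt{8\ell}\,\Phi\le28\sqrt{\log p}\;\Phi .$$

*Part (a).* Let $s_0$ be the smallest positive $d_{ij}$, divided by $\ell$. Take $\beta(s)=1/(2s^2)$ for $|s|\ge s_0$, and $\beta=0$ elsewhere. The vector $\xi$ is then a version of the Cauchy projection of Indyk (2006), with the small jumps removed.

If $d_{ij}>0$, the number of points with $\delta_A(i,j)=1$ and $|s|\ge d_{ij}/\ell$ is Poisson with mean $\ell$. Each such point adds at least $2d_{ij}^2/\ell^2$ to $R_{ij}$. So with probability at least $3/4$ we have $R_{ij}\ge d_{ij}^2/\ell$ for all pairs, and we can take $a=\ell$.

Next, $\hat f(\xi)\le\sum_A|\xi_A|f(A)$, where $\xi_A$ is the sum of the values $s$ attached to $A$. For each $A$ with $c_A>0$, split these values into three ranges.

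- Those with $|s|\le c_A$ have a sum with mean zero and variance at most $c_A^2$.
- Those with $c_A<|s|\le4p^2c_A$ satisfy $\mathrm E\sum|s|\le c_A\log(4p^2)$.
- A value with $|s|>4p^2c_A$ occurs with probability at most $1/(4p^2)$.

With probability at least $7/8$, the third range is empty for all $A$. Markov's inequality for the first two ranges then shows that, with probability at least $3/4$,
$$\hat f(\xi)\le8\{1+\log(4p^2)\}\Phi\le44\log p\cdot\Phi .$$
Lemma A.2 gives $\hat f(x)\le2\sqrt{2\cdot24\cdot44}\,\log p\cdot\Phi\le92\log p\cdot\Phi$.

*Part (b).* The upper bound follows from admissibility. For the lower bound, let $\mathcal X$ be the set of $x\in[0,1]^p$ that equal 1 on $S$ and 0 on $T$. On this set $\hat f(x)\ge\kappa$. The function $\sum_{i<j}w_{ij}|x_i-x_j|$ is convex in $x$ and linear in $W$, and both range over compact convex sets. By (a) and the minimax theorem, one admissible $W$ makes it at least $\kappa/(92\log p)$ for all $x\in\mathcal X$. Every cut of this graph between $S$ and $T$ has at least that weight. The max-flow min-cut theorem for graphs finishes the proof. ∎

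*Proof of Theorem 3.2.* If $M=0$, then $f=0$ and we take $W=0$. Otherwise, since admissible graphs form a compact convex set, the separating hyperplane theorem reduces the claim to
$$\sum_Sa_Sf(S)^2\le2M\log p\cdot\Phi_f\Big(\sum_Sa_S\delta_S\Big)\quad\text{for all }a_S\ge0. \tag{A.3}$$
Let $c$ be a minimizer in (2.2) for this array, with value $\Phi$. Let each set $A$ arrive independently at rate $c_A$, and let $\mathcal P_t$ be the partition generated by the sets that have arrived by time $t$.

Put $\omega_i=f(\{i\})$ and
$$Q_t(S)=\mathrm E\sum_{B\in\mathcal P_t}\frac{\omega(B\cap S)\,\omega(B\setminus S)}{\omega(B)},$$
omitting blocks of weight zero. This is a linear function of $\delta_S$ with nonnegative coefficients. Hence
$$\sum_Sa_SQ_t(S)\le\sum_Ac_AQ_t(A). \tag{A.4}$$

Let $S'$ be the union of the blocks in which $S$ has more than half the weight. Since $\hat f$ is a seminorm, $f(S)\le f(S')+\omega(S\triangle S')$. By (2.3), $\mathrm Ef(S')\le t\Phi$. Since $\min(y,y')\le2yy'/(y+y')$, we also have $\mathrm E\,\omega(S\triangle S')\le2Q_t(S)$. Thus
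$$(f(S)-t\Phi)_+\le2Q_t(S). \tag{A.5}$$

We bound the integral of $Q_t$ by an entropy. This is a continuous form of the logarithmic accounting used in recursive partitioning (Kannan, Vempala and Vetta, 2004). Let
$$N(t)=\mathrm E\sum_{B\in\mathcal P_t}\omega(B)\log\frac M{\omega(B)},$$
so that $0\le N(t)\le M\log p$. Splitting a block $B$ in proportions $y$ and $1-y$ increases the sum by
$$\omega(B)\{-y\log y-(1-y)\log(1-y)\}\ge2\omega(B)y(1-y).$$
Therefore $N'(t)\ge2\sum_Ac_AQ_t(A)$. Combining this with (A.4) and (A.5), and integrating,
$$\sum_Sa_S\int_0^\infty(f(S)-t\Phi)_+\,dt\le M\log p .$$
If $\Phi>0$, the integral equals $f(S)^2/(2\Phi)$, which proves (A.3). If $\Phi=0$, the bound forces $a_Sf(S)=0$ for all $S$, and (A.3) holds again. ∎

**Lemma A.3.** *Assume (4.1). For a standard Gaussian vector $g$, put $u_i=\|v_i\|\langle g,v_i\rangle$ and $\tau=\mathrm E\hat F(u)$. With probability at least $0.7$, the procedure of Section 4.1 returns $K$ disjoint nonempty sets of conductance at most $CK^2\tau$.*

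*Proof.* Put $\nu_i=\mu_i\|v_i\|^2$, and let $\alpha_{ij}$ be the angle between nonzero $v_i$ and $v_j$. By (4.1),
$$\sum_{i,j}\nu_i\nu_j\cos^2\alpha_{ij}=\Big\|\sum_i\mu_iv_iv_i^T\Big\|_F^2\le K .$$
Hence the cells $B$ satisfy $\sum_B\nu(B)^2\le K+Z$, where $Z$ is the sum of $\nu_i\nu_j\sin^2\alpha_{ij}$ over ordered pairs in a common cell.

A pair at angle $\alpha$ shares a cell with probability $(1-\alpha/\pi)^m$. For $\alpha\le\pi/3$,
$$(1-\alpha/\pi)^m\sin^2\alpha\le\alpha^2e^{-m\alpha/\pi}\le\frac6{m^2}\le\frac{24\cos^2\alpha}{m^2}.$$
For larger $\alpha$ the left side is at most $(2/3)^m$. So $\mathrm EZ\le24K/m^2+K^2(2/3)^m\le0.01$.

A variable fails the test $\min_l|z_i^l|\ge\eta\|v_i\|^2$ with probability at most $m\eta$. The failing variables therefore have expected $\nu$-weight at most $0.01$. Write $y_B$ for the mass of cell $B$. Three applications of Markov's inequality show that, with probability at least $0.7$,
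$$\sum_By_B\ge K-0.1,\qquad\sum_By_B^2\le K+0.1,\qquad\sum_l\hat F(z^l)\le10m\tau .$$
We work on this event.

Suppose that only $k<K$ cells have mass at least $1/8$. Since $y\le(1+y^2)/2$, their total mass is at most $(k+K+0.1)/2$. The other cells have total mass at least $(K-k)/2-0.15\ge(K-k)/4$. This is enough for $K-k$ further groups, so step 3 succeeds.

Fix a group and its function $\psi$. We claim that $|\psi_i-\psi_j|\le\max_l|z_i^l-z_j^l|$. This is clear if $i$ and $j$ share a cell, or if $v_i$ or $v_j$ is zero. Otherwise $z_i^l$ and $z_j^l$ have opposite signs for some $l$, and both $\psi_i$ and $\psi_j$ lie in $[0,|z_i^l-z_j^l|]$. This proves the claim.

Proposition 2.1 now gives $\hat F(\psi)\le10m\tau$, while $\sum_i\mu_i\psi_i\ge\eta/8$. These two quantities are the integrals over $t\ge0$ of $F(\{\psi>t\})$ and $\mu(\{\psi>t\})$. So some nonempty level set has conductance at most $80m\tau/\eta\le CK^2\tau$. The sets from different groups are disjoint. ∎

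*Proof of Theorem 4.1.* Let $S_1,\dots,S_K$ attain $\rho_K$. For $x=\sum_ka_k\mathbf 1_{S_k}$ we have
$$\hat F(x)\le\sum_k|a_k|F(S_k)\le\rho_K\sum_i\mu_i|x_i|.$$
Hence $\sigma_K\le\rho_K$.

Now let $E$ attain $\sigma_K$. By the theorem of Lewis (1978), $E$ has a basis $x^1,\dots,x^K$ whose rows $b_i=(x_i^1,\dots,x_i^K)^T$ satisfy $\sum_{b_i\ne0}\mu_ib_ib_i^T/\|b_i\|=I$. Put $v_i=b_i/\|b_i\|^{1/2}$, with $v_i=0$ if $b_i=0$. These vectors satisfy (4.1), and $u=(\langle g,b_i\rangle)_i$ lies in $E$. So $\tau\le\sigma_K\sum_i\mu_i\|b_i\|=K\sigma_K$. Apply Lemma A.3. ∎

*Proof of Theorem 4.2.* Every $W\in\mathcal W$ is admissible for $F$, and $W^*\in\mathcal W$ because $\sum_{K\ge2}K^{-2}<1$. For disjoint sets $S_k$ and $x=\sum_ka_k\mathbf 1_{S_k}$,
$$\sum_{i<j}w_{ij}(x_i-x_j)^2\le2\sum_ka_k^2\operatorname{cut}_W(S_k).$$
The Courant–Fischer theorem then gives $\lambda_K(W)\le2\rho_K$ for all $W\in\mathcal W$.

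By Ky Fan's principle, $\lambda_1(W)+\dots+\lambda_K(W)$ is the minimum of $\operatorname{tr}\{L(W)P\}$ over $0\preceq P\preceq I$ with $\operatorname{tr}P=K$. Let $(W^{(K)},P)$ be a saddle point of this bilinear problem, with value $\Lambda\le K\lambda_K(W^{(K)})$. The vectors $v_i=P^{1/2}e_i/\sqrt{\mu_i}$ satisfy (4.1). With $d_{ij}=\|v_i-v_j\|^2$, the saddle point property reads
$$\sum_e\Phi_{f_e}(d)=\max_{W\in\mathcal W}\langle W,d\rangle=\Lambda .$$
By (2.2), $P$ is found from a semidefinite program of the stated size.

Let $u$ be as in Lemma A.3. The Gaussian variable $u_i-u_j$ has standard deviation at most $t_{ij}=\|v_i-v_j\|(\|v_i\|+\|v_j\|)$. Let $\gamma_e$ be the maximum of $|u_i-u_j|/t_{ij}$ over pairs in $V_e$, with $0/0=0$. Then $\mathrm E\gamma_e\le2\sqrt{\log r}$.

In a graph admissible for $f_e$, vertex $i$ has degree at most $f_e(\{i\})$. By the Cauchy–Schwarz inequality, every such graph satisfies
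$$\sum_{i<j}w_{ij}|u_i-u_j|\le\gamma_e\Big\{2\Phi_{f_e}(d)\sum_{i\in V_e}f_e(\{i\})\|v_i\|^2\Big\}^{1/2}.$$
Apply Theorem 3.1(a) within each panel, take expectations, and sum using the Cauchy–Schwarz inequality. Since $\sum_ef_e(\{i\}\cap V_e)\le\mu_i$,
$$\tau\le C(\log r)^{3/2}\sqrt{K\Lambda}\le CK(\log r)^{3/2}\sqrt{\lambda_K(W^{(K)})}.$$
Lemma A.3 yields $K$ clusters of conductance at most $CK^3(\log r)^{3/2}\sqrt{\lambda_K(W^{(K)})}$. The bound $\lambda_K(W^{(K)})\le2\rho_K$ gives (b). The bound $\lambda_K(W^{(K)})\le K^2\lambda_K(W^*)$ gives (a).

For (c) we use the theorem of Arora, Rao and Vazirani (2009), in the form given by Feige, Hajiaghayi and Lee (2008). Suppose that $d_{ij}=\|y_i-y_j\|^2$ satisfies the triangle inequality. Then one can find in randomized polynomial time an $x\in\mathbb R^p$ with $|x_i-x_j|\le d_{ij}$ and
$$\sum_{i<j}\mu_i\mu_j|x_i-x_j|\ge\frac1{C\sqrt{\log p}}\sum_{i<j}\mu_i\mu_jd_{ij}.$$

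Minimize $\sum_e\Phi_{f_e}(d)$ over such $d$ with $\sum_{i<j}\mu_i\mu_jd_{ij}=1$. This is again a semidefinite program. Normalized multiples of $\delta_S$ are feasible, so its value is at most
$$h=\min_{\emptyset\ne S\ne V}\frac{F(S)}{\mu(S)\mu(V\setminus S)}.$$
For the resulting $x$, Theorem 3.1(a) gives $\hat F(x)\le92h\log r$. Integrating over level sets, one of them satisfies
$$\frac{F(S)}{\mu(S)\mu(V\setminus S)}\le Ch\log r\sqrt{\log p}.$$
Finally, $\rho_2=\min_SF(S)/\min\{\mu(S),\mu(V\setminus S)\}$, and this denominator is within a factor 2 of $\mu(S)\mu(V\setminus S)/\mu(V)$. ∎

*Proof of Corollary 5.1.* The empirical entropy of a variable with at most $q^r$ values has bias at most $q^r/n$ (Paninski, 2003). It deviates from its mean by more than $t$ with probability at most $2\exp\{-nt^2/(2\log^2n)\}$ (Antos and Kontoyiannis, 2001). At most $2^rJ$ entropies are involved, and each mutual information combines three of them. So with probability at least $1-\alpha$ we have $|\tilde f_e-f_e|\le\epsilon_n\log q$ on all cuts of all panels.

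At most $\sum_{i\in S}J_i$ panels meet $S$. Hence $|\tilde\phi(S)-\phi(S)|\le\epsilon_n$ for all $S$, and $|\tilde\rho_K-\rho_K|\le\epsilon_n$. Each $\tilde f_e$ is a connectivity function, and $\tilde F(\{i\})\le\mu_i$, so Theorem 4.2 applies to $\tilde F$. We may assume $\epsilon_n\le1$, and the first claim follows.

If $\rho_K=0$, then $\lambda_K(\tilde W^*)\le2\epsilon_n$. If also $\lambda_{K+1}(\tilde W^*)\le2\epsilon_n$, then Theorem 4.2(a) gives $\rho_{K+1}\le CK^4(\log r)^{3/2}\sqrt{\epsilon_n}$, contrary to the assumption. ∎

*Proof of Proposition 6.1.* (a) Let $V=\mathbb F_2^{2k+1}$, and let $X_v$ be the value at $v$ of a uniformly random multilinear polynomial of degree at most $k$. This is a random Reed–Muller codeword. We measure information in bits. The total entropy is $4^k=p/2$.

Let $S$ be the set of points of Hamming weight at most $k$. The values on $S$ determine the coefficients through a triangular system. The values on $V\setminus S$ also determine them, because $V\setminus S$ is a translate of $S$. Thus $f(S)=4^k$. Each $X_v$ is a uniform bit determined by the other variables, so $M=p$.

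On an affine hyperplane, $X$ restricts to a uniformly random polynomial of degree at most $k$ in $2k$ variables. Its entropy is $\{4^k+\binom{2k}k\}/2$. So every hyperplane $A$ has
$$f(A)=\binom{2k}k\le\frac{4^k}{\sqrt{\pi k}}.$$
A uniformly random linear hyperplane separates any given pair with probability at least $1/2$. An admissible graph therefore has total weight at most $2\cdot4^k/\sqrt{\pi k}$.

(b) Let $X_1,\dots,X_p$ be the values at distinct points of a uniformly random polynomial of degree less than $k$ over a finite field with at least $p$ elements. In units of the entropy of one symbol, $f(S)=\min\{|S|,p-|S|,k\}$ and $M=p$. Averaging over all cuts shows that an admissible graph has total weight at most $2k$. A uniformly random set of size $k$ separates a given pair with probability at most $2k/p$. So some set $S$ of size $k$ has $\operatorname{cut}_W(S)\le4k^2/p$, while $f(S)=k$. ∎
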